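\documentclass[aip,jcp,preprint,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\dd{\mathrm{d}}
\def\bk{\mathrm{b}}
\def\vb{\mathfrak{b}}
\def\acc{\mathrm{acc}}
\def\TV{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erfc}{erfc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The acceptance rate of steered Monte-Carlo moves of large solutes in a dilute interacting solvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steered Monte-Carlo moves drive a collective variable to a proposed value and are accepted according to the work done. In simulations of solvated molecules they perform far better at low friction than with overdamped dynamics. We quantify this effect for continuous-time steering of well-separated beads of radius $R\gg1$ in dimension $D\ge2$. The solvent has a smooth, bounded, non-negative pair potential of finite range and a small but fixed density $\varrho$. For impenetrable beads in a much larger box, a friction $\gamma\gg1/R$ and a steering time $T\sim\tau\gamma R^{D+2}$, we prove that the acceptance probability under an exact proposal converges to $\erfc\sqrt{\varrho\mathcal K/(4\tau)}$. Here $\mathcal K$ is the action of the path in the added-mass metric of an ideal incompressible fluid, which does not depend on the pair potential. With a momentum-conserving pair thermostat, the formula extends to $\gamma\gg R^{-2}$, up to a logarithm when $D=2$. Bounds uniform in the number of solvent particles show that no schedule improves on the order $\gamma R^{D+2}$ when a bead is moved to a previously unoccupied place.
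\end{abstract}

\maketitle

\section{Introduction}

A metastable molecular system can be sampled by proposing a new value of a collective variable (CV), driving the system to that value, and accepting the result with a probability determined by the work~\cite{Athenes,NCMC,ChenRoux,SGLS}. The Jarzynski--Crooks relations~\cite{Jarzynski,Crooks} make this exact. With normalizing flows as proposals~\cite{Tamagnone}, the CV can contain every coordinate of a solute. The remaining cost is then that of pushing the solvent out of the way.

Sch\"onle, Carbone, Gabri\'e, Leli\`evre and Stoltz~\cite{Source} formulated this algorithm for underdamped Langevin dynamics and proved its reversibility. For a dimer and a polymer in a solvent, they found that frictionless steering produces frequent transitions where overdamped steering produces almost none. They leave the choice of the path in CV space as an open question. The problem behind both points is to compute the acceptance probability in an interacting solvent as a function of the friction, the duration and the path.

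Existing theory gives partial answers. Linear response expresses the mean dissipation through a friction metric~\cite{SivakCrooks}, which is defined by a time correlation function of the many-body dynamics. For overdamped dynamics, dissipation is tied to optimal transport~\cite{Aurell}, and Guo, Tao and Chen~\cite{GTC} bound the necessary time by the Wasserstein action of the curve of Gibbs measures. That action lives on the configuration space of all the particles and still has to be evaluated. Nagler, Falk and Habring~\cite{NFH} treat underdamped annealing for convex potentials at high friction. A solvent is not convex, and its relaxation time diverges with the size of the box. To our knowledge, no asymptotic formula for the acceptance probability has been proved for such a system.

In the present article we obtain one for large beads in a dilute solvent with a bounded repulsive potential. The temperature and the density stay fixed as the system grows. The time needed for a move is proportional to the friction $\gamma$ and to the action of the path in the added-mass metric of classical hydrodynamics. For the dynamics of Ref.~\onlinecite{Source} this holds down to $\gamma$ of order $1/R$, where steering is faster than overdamped steering by a factor of order $R$. Langevin thermostats are known to screen hydrodynamic flow, which pair thermostats avoid~\cite{EspanolWarren,Soddemann}. We prove that adding a pair thermostat raises the gain to order $R^2$, up to a logarithm in two dimensions. Our results concern continuous time and do not cover $\gamma=0$.

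The proof compares the steered dynamics with an escorted one~\cite{VJ}, in which an added velocity field keeps the solvent in equilibrium. This strategy was used for overdamped dynamics in Ref.~\onlinecite{GTC}. The algorithm never uses the escort. The main work is to construct it, because an incompressible flow shears the solvent and so fails to preserve its Gibbs measure. We show that the shear stress of a dilute gas is the divergence, with respect to the Gibbs weight, of an exponentially localized vector field on configuration space. This corrects the flow at negligible cost.

Section~\ref{sec:main} introduces the model and states the theorems. Section~\ref{sec:examples} draws consequences for the choice of friction and schedule, and Sec.~\ref{sec:conclusion} concludes. The proofs are in the appendices: Appendix~\ref{app:dyn} treats the dynamics, Appendix~\ref{app:solvent} the equilibrium solvent, and Appendix~\ref{app:proofs} combines the two.

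\section{Steering a solute through a solvent}
\label{sec:main}

\subsection{Target distribution and collective variable}

The solvent consists of $N$ particles with positions $q=(q_1,\dots,q_N)$ in the periodic box $\Lambda=(\R/L\mathbb Z)^D$, $D\ge2$. Its density is $\varrho_N=N/L^D$. The solute consists of $m$ beads, and the CV is the list $z=(z_1,\dots,z_m)$ of their centers, as in the polymer example of Ref.~\onlinecite{Source}. Masses and temperature are set to one. The energy is
\begin{equation}
V(z,q)=V_0(z)+\sum_{i<j}\phi(q_i-q_j)+\sum_{i=1}^N\sum_{a=1}^m U_a(q_i-z_a).
\end{equation}
All potentials are smooth. The pair potential $\phi\ge0$ is radial and vanishes outside the unit ball. The bead potentials $U_a\ge0$ vanish outside the ball $B(0,R)$. The solute energy $V_0$, which may contain high barriers, is arbitrary. We write $\nu_z(\dd q)=e^{F(z)-V(z,q)}\dd q$ for the conditional Gibbs measure, where $F$ is the free energy.

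\subsection{The steered move}

Given a smooth schedule $(z(t))_{0\le t\le T}$, draw $q_0\sim\nu_{z(0)}$ and a standard Gaussian $p_0$, and solve
\begin{equation}
\dd q_t=p_t\,\dd t,\qquad
\dd p_t=-\nabla_qV(z(t),q_t)\,\dd t-\Gamma(q_t)p_t\,\dd t+\sqrt{2\Gamma(q_t)}\,\dd B_t .
\label{eq:dyn}
\end{equation}
The friction matrix is
\begin{equation}
\Gamma=\gamma\,\mathrm{Id}+\eta\,\Theta,\qquad
p\cdot\Theta(q)p=\sum_{i<j}k(q_i-q_j)\,|p_i-p_j|^2,
\end{equation}
with $\gamma>0$ and $\eta\in\{0,1\}$. The weight $k$ is the periodization of $\exp(-\sqrt{1+|x|^2})$, so it is comparable to $e^{-|x|}$, where $|x|$ is the distance on the torus.

For $\eta=0$, \eqref{eq:dyn} is the continuous-time limit of the scheme of Ref.~\onlinecite{Source}. The choice $\eta=1$ adds a thermostat of the type used in dissipative particle dynamics~\cite{EspanolWarren}, which acts on relative velocities only. We also consider the overdamped dynamics
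\begin{equation}
\dd q_t=-\nabla_qV(z(t),q_t)\,\dd t+\sqrt2\,\dd B_t .
\label{eq:over}
\end{equation}
Both theorems below hold for \eqref{eq:over} with the convention $\gamma=1$, $\eta=0$.

The work is $\mathcal W=\int_0^T\nabla_zV(z(t),q_t)\cdot\dot z(t)\,\dd t$. With $\Delta F=F(z(T))-F(z(0))$, we study
\begin{equation}
\acc=\E\big[1\wedge e^{-(\mathcal W-\Delta F)}\big].
\label{eq:acc}
\end{equation}
This is the mean acceptance probability of the move when CV values are proposed from their exact marginal.

\begin{rem}
For a general proposal $\rho$, the exponential in \eqref{eq:acc} is multiplied by $\lambda=e^{-\Delta F}\rho(z(T),z(0))/\rho(z(0),z(T))$. The acceptance probability then lies between $\min(1,\lambda)\,\acc$ and $\max(1,\lambda)\,\acc$.
\end{rem}

\subsection{Paths and the added-mass metric}

A \emph{path} is a smooth map $y:[0,1]\to(\R^D)^m$ with $y'(0)=y'(1)=0$ and $|y_a(s)-y_b(s)|>2$ for all $s$ and $a\ne b$. It defines the schedule
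\begin{equation}
z(t)=R\,y(t/T).
\label{eq:schedule}
\end{equation}
Let $\Omega_s$ be the complement in $\R^D$ of the closed unit balls centered at the $y_a(s)$. Let $\Psi_s$ be harmonic in $\Omega_s$, with $\nabla\Psi_s\in L^2$ and normal derivative $y_a'(s)\cdot n$ on the $a$-th sphere. The action of the path is
\begin{equation}
\mathcal K(y)=\int_0^1\!\!\int_{\Omega_s}|\nabla\Psi_s|^2\,\dd x\,\dd s .
\end{equation}
The field $\nabla\Psi_s$ is the potential flow of an ideal fluid around the moving balls. The inner integral is a positive quadratic form in $y'(s)$, known as the added-mass metric~\cite{Lamb}.

\subsection{Acceptance probability of the move}

Set $g_R=\log R$ if $D=2$ and $g_R=1$ if $D\ge3$, and define
\begin{equation}
\gamma_*=\begin{cases}1/R&\text{if }\eta=0,\\ g_R/R^2&\text{if }\eta=1.\end{cases}
\end{equation}
Throughout, $\varrho_0>0$ is a small constant that depends only on $D$ and $\phi$; it is fixed in Appendix~\ref{app:solvent}. Our main result is the following.

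\begin{theorem}
\label{thm:limit}
Fix a path $y$ and $\eta\in\{0,1\}$, and use the schedule \eqref{eq:schedule}. Consider a sequence of systems with
\[
R\to\infty,\quad \frac LR\to\infty,\quad \varrho_N\to\varrho\in(0,\varrho_0),\quad \frac{\gamma}{\gamma_*}\to\infty,\quad \frac{T}{\gamma R^{D+2}}\to\tau\in(0,\infty).
\]
Assume that the beads become impenetrable: $\inf_{|x|\le\lambda R}U_a(x)\to\infty$ for all $\lambda<1$ and all $a$. Then
\begin{equation}
\acc\longrightarrow\erfc\sqrt{\frac{\varrho\,\mathcal K(y)}{4\tau}}\,.
\label{eq:limit}
\end{equation}
\end{theorem}

No upper bound on $L/R$ is required, so $N$ may be arbitrarily large compared with the solute. The second theorem is non-asymptotic, reaches $\gamma=\gamma_*$, and compares \eqref{eq:schedule} with all other schedules.

\begin{theorem}
\label{thm:bounds}
Fix a path $y$ and $\varrho_-\in(0,\varrho_0)$. There are $c,C>0$, depending only on $D,\phi,y,\varrho_-$, such that the following holds whenever $R\ge C$, $L\ge CR$ and $\varrho_-\le\varrho_N\le\varrho_0$.

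(i) If $\gamma\ge\gamma_*$, the schedule \eqref{eq:schedule} satisfies
\[
\acc\ge1-C\sqrt{\gamma R^{D+2}/T}-Ce^{-cR}.
\]

(ii) Suppose that $|y_1(1)-y_a(0)|>2$ for all $a$, and that $U_1\ge2D+8$ on $B(0,R/2)$. For every $\gamma>0$, every smooth schedule from $Ry(0)$ to $Ry(1)$ of duration $T$ satisfies
\[
\acc\le2\exp\big(-c\,\gamma R^{D+2}/T\big)+Ce^{-cR^D}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}.

\begin{rem}
The scales have a simple origin. About $R^D$ particles move at speed $R/T$, and the thermostat dissipates $\gamma R^{D+2}/T$ by resisting this motion. The flow also distorts the velocity distribution, at a cost of at most $R^D/(\gamma T)$ for $\eta=0$ and $g_RR^D/T$ for $\eta=1$. The first contribution dominates when $\gamma\gg\gamma_*$.
\end{rem}

\section{Examples and consequences}
\label{sec:examples}

\subsection{Choice of friction for a dimer}

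Take $m=2$, keep $y_2=0$, and stretch the bond from $y_1=3e_1$ to $y_1=6e_1$, with $U_1\ge 2D+8$ on $B(0,R/2)$. By Theorem~\ref{thm:bounds}, for large $R$ and $\gamma\ge\gamma_*$ the least time needed to reach $\acc\ge1/2$, over all schedules, is of order $\gamma R^{D+2}$ uniformly in $N$. This gives:
\begin{center}
\begin{tabular}{lc}
\hline
Dynamics & Order of the least time\\
\hline
overdamped, or Langevin with $\gamma=1$ & $R^{D+2}$\\
Langevin with $\gamma=1/R$ & $R^{D+1}$\\
pair thermostat with $\gamma=g_R/R^2$ & $g_RR^{D}$\\
\hline
\end{tabular}
\end{center}

\subsection{Choice of schedule}

In the regime of Theorem~\ref{thm:limit}, a path matters only through $\mathcal K(y)$. The infimum of $\mathcal K$ over paths with given endpoints is the squared distance in the added-mass metric. The geodesics of this metric are the force-free motions of massless spheres in an ideal fluid~\cite{Lamb}, so they can be computed without simulating the solvent.

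For a single bead with $y(s)=f(s)\,b$ and $b\in\R^D$, the dipole flow gives
\[
\mathcal K=\frac{|B(0,1)|}{D-1}\,|b|^2\int_0^1f'(s)^2\,\dd s .
\]
For the cosine profile of Ref.~\onlinecite{Source} the integral is $\pi^2/8$, while its infimum is $1$.

Maximizing the right-hand side of \eqref{eq:limit} per unit of $\tau$ is the optimization problem of Roberts, Gelman and Gilks~\cite{RGG}. The best duration therefore corresponds to an acceptance probability of about $0.234$.

\subsection{Comparison with exact resampling}

Suppose that an oracle supplied an independent equilibrium solvent after each displacement of the solute. For CV values $z^0,\dots,z^{K_T}$ and independent $q^j\sim\nu_{z^j}$, the work would be $\mathcal W=\sum_{j<K_T}[V(z^{j+1},q^j)-V(z^j,q^j)]$.

\begin{prop}
\label{prop:oracle}
Let $U_a(x)=U_*(|x|-R)$, where $U_*$ is a fixed smooth non-increasing function, equal to a positive constant on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Suppose that only the first bead moves and that $|z_1^{K_T}-z_1^0|\ge R$. If $R\ge C$, $L\ge CR$ and $\varrho_-\le\varrho_N\le\varrho_0$, then
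\[
\E\big[1\wedge e^{-(\mathcal W-\Delta F)}\big]\le\exp\big(-c\min(R^{D-1},R^{D+1}/K_T)\big),
\]
where $c,C>0$ depend only on $D,\phi,m,U_*,\varrho_-$.
\end{prop}

The oracle thus needs at least of order $R^{D+1}$ steps, whereas the pair thermostat needs of order $g_RR^D$ units of microscopic time. A flowing solvent moves with the surface of the bead, and resampling discards that motion.

\section{Conclusion and outlook}
\label{sec:conclusion}

For large separated beads in a dilute solvent, the acceptance of a steered move is governed by one number, $\varrho\gamma R^{D+2}\mathcal K(y)/T$, as long as $\gamma\gg\gamma_*$. The dissipation is then due to the thermostat resisting the flow around the solute. This gives a mechanism for the advantage of low friction reported in Ref.~\onlinecite{Source}, identifies the best paths in this regime, and suggests using a momentum-conserving thermostat during steering.

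The simulations of Ref.~\onlinecite{Source} lie outside our assumptions, since they use small beads, a dense solvent and singular potentials. Our construction needs low density and a bounded $\phi$. We measure cost in simulated time and do not estimate the additional work caused by a finite time step, which can grow with $N$. Finally, one expects collisions to play the role of the pair thermostat when $\gamma=\eta=0$. We do not prove this; it appears to require mixing properties of the deterministic many-body dynamics.

\appendix

\section{Properties of the steered dynamics}
\label{app:dyn}

This appendix holds for any smooth potential on $\Lambda^N$. Gradients are taken in $q$. We write $\nu_t=\nu_{z(t)}$, $\mu_t=\nu_t\otimes\mathcal N(0,\mathrm{Id})$ and $|x|_A^2=x\cdot Ax$. Let $\PP$ be the law of \eqref{eq:dyn}. Let $\PP^\bk$ be the law of $(q_{T-t},-p_{T-t})$ when $(q,p)$ is steered along $z(T-t)$.

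\subsection{Escorted dynamics}

Let $v_t(q)$ be a smooth vector field with $v_0=v_T=0$. Its failure to transport $\nu_t$ is measured by
\begin{equation}
r_t=\partial_t\log\nu_t+\dv v_t-v_t\cdot\nabla V,\qquad \varepsilon=\int_0^T\nu_t(|r_t|)\,\dd t .
\label{eq:res}
\end{equation}
Note that $\nu_t(r_t)=0$. Residuals measured in $L^1$ also appear in Ref.~\onlinecite{He}. The escorted process, which is also the reference process of Ref.~\onlinecite{NFH}, starts from $\mu_0$ and solves
\[
\dd q=(\bar p+v_t)\,\dd t,\qquad \dd\bar p=-\nabla V\,\dd t-\Gamma\bar p\,\dd t+\sqrt{2\Gamma}\,\dd B .
\]
Let $\QQ$ be the law of $(q,p)$ with $p=\bar p+v_t(q)$. Define $\QQ^\bk$ as we defined $\PP^\bk$, using the field $-v_{T-t}$. Averages under $\mu_t$ are taken in the variables $(q,\bar p)$.

We use the escorted Jarzynski--Crooks identities~\cite{VJ,ChetriteGawedzki}: for measurable $G\ge0$,
\begin{equation}
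\E_\QQ\Big[G(q_t,\bar p_t)\,e^{\int_0^tr_{t'}(q_{t'})\dd t'}\Big]=\mu_t(G),\qquad
\frac{\dd\QQ^\bk}{\dd\QQ}=e^{\int_0^Tr_t(q_t)\dd t}.
\label{eq:crooks}
\end{equation}
To check the form of the weight, let $\mathcal L_t$ be the generator of the escorted process. Then $\partial_t\mu_t=\mathcal L_t^\dagger\mu_t+r_t\mu_t$. Moreover, the adjoint of $\mathcal L_t+r_t-\partial_t\log\nu_t$ in $L^2(\mu_t)$ is, after a momentum flip, the generator with $v$ replaced by $-v$.

For $v=0$ the exponent in \eqref{eq:crooks} is $\Delta F-\mathcal W$. Hence
\begin{equation}
\acc=\min_E\big[\PP(E)+\PP^\bk(E^c)\big]=1-\TV(\PP,\PP^\bk).
\label{eq:overlap}
\end{equation}

Under $\QQ$, the pair $(q,p)$ solves \eqref{eq:dyn} with the additional force
\begin{equation}
\kappa_t=\Gamma v_t+\partial_tv_t+(\nabla v_t)(v_t+\bar p).
\label{eq:force}
\end{equation}
A similar change of momentum variable is used for shortcuts to isothermality~\cite{Li}. Neither equation explodes and $\kappa$ is continuous, so Girsanov's theorem gives
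\begin{equation}
\frac{\dd\PP}{\dd\QQ}=e^{-M_T-\langle M\rangle_T/2},\qquad
\langle M\rangle_T=\frac12\int_0^T|\kappa_t|^2_{\Gamma^{-1}}\,\dd t,
\label{eq:girsanov}
\end{equation}
with $M$ a continuous $\QQ$-martingale starting at $0$. For \eqref{eq:over}, escorting adds the drift $v_t$, and the same formulas hold without momenta, with $\Gamma=\mathrm{Id}$ and $\kappa=v$.

\begin{lem}
\label{lem:compare}
Let $\mathcal A=\frac12\int_0^T\mu_t(|\kappa_t|^2_{\Gamma^{-1}})\,\dd t$. Then
\[
\TV(\QQ,\QQ^\bk)\le\varepsilon,\qquad \TV(\PP,\QQ)\le\varepsilon+2\sqrt{\mathcal A}.
\]
For $G_t\ge0$ and $\lambda>0$,
\begin{equation}
\QQ\Big(\int_0^TG_t(q_t,\bar p_t)\,\dd t>\lambda\Big)\le\varepsilon+\frac1\lambda\int_0^T\mu_t(G_t)\,\dd t .
\label{eq:markov}
\end{equation}
\end{lem}

\begin{proof}
Kill the escorted process at rate $r_t^-=\max(-r_t,0)$, and call the killing time $T_\dagger$. Since $-r^-\le r$, \eqref{eq:crooks} gives $\E[G_t\mathbf 1_{t<T_\dagger}]\le\mu_t(G_t)$. Taking $G=r^-$ and integrating in time shows that $T_\dagger\le T$ has probability at most $\varepsilon$. Markov's inequality then yields \eqref{eq:markov}. Also
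\[
\TV(\QQ,\QQ^\bk)=\E_\QQ\big(1-e^{\int r}\big)^+\le\E_\QQ\big(1-e^{-\int r^-}\big)\le\varepsilon .
\]
Finally, $\E\langle M\rangle_{T\wedge T_\dagger}\le\mathcal A$. From $(1-e^{-x})^+\le\min(1,|x|)$ and \eqref{eq:girsanov} we get $\TV(\PP,\QQ)\le\varepsilon+\sqrt{\mathcal A}+\mathcal A/2$. This proves the claim when $\mathcal A\le1$, and otherwise it is trivial.
\end{proof}

\subsection{A test for the direction of time}

Upper bounds on \eqref{eq:overlap} come from a version of the forward--backward martingale decomposition of Lyons and Zheng~\cite{LyonsZheng}.

\begin{lem}
\label{lem:LZ}
Let $f_t(q)$ be smooth and set $I=f_T(q_T)-f_0(q_0)-\int_0^T\partial_tf_t(q_t)\,\dd t$. There is a path functional $Y$ with the following property. Both $Y+I$ under $\PP$ and $Y-I$ under $\PP^\bk$ are terminal values of continuous martingales that start at $0$ and have total quadratic variation $2\int_0^T|\nabla f_t|^2_{\Gamma^{-1}}\dd t$.
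\end{lem}

\begin{proof}
We have $I=\int\nabla f_t\cdot p_t\,\dd t$. Put $Y=\int\Gamma^{-1}\nabla f_t\cdot(\dd p_t+\nabla V\dd t)$, which is defined pathwise because $q_t$ is $C^1$. By \eqref{eq:dyn}, $Y+I=\sqrt2\int\Gamma^{-1/2}\nabla f_t\cdot\dd B_t$ under $\PP$. Reversing time and momenta preserves $Y$ and changes the sign of $I$, which gives the statement under $\PP^\bk$, in reversed time. For \eqref{eq:over}, take $Y=\int(\nabla V\cdot\nabla f_t-\Delta f_t)\,\dd t$ and apply It\^o's formula.
\end{proof}

\section{Properties of the solvent}
\label{app:solvent}

\subsection{Notation and a priori bounds}

Let $\vb=|B(0,1)|$. We require $\varrho_N\le\varrho_0\le\min(1,1/(4e\vb))$, and take $L/R$ so large that $(m+1)\vb R^D\le|\Lambda|/8$. We write $n(O)$ for the number of particles in a set $O$. For a finite configuration $\omega$, let $H(\omega)$ be its pair energy and $W(x,\omega)=\sum_{x'\in\omega}\phi(x-x')$.

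\begin{lem}
\label{lem:apriori}
Under $\nu_z$:

(i) The $j$-point density satisfies $\rho^{(j)}\le(2\varrho_N)^j$. In any set of volume at most $|\Lambda|/8$, the particles are stochastically dominated by a Poisson process of intensity $4\varrho_N$.

(ii) If a ball $O$ of radius between $2$ and $R$ meets no bead, then
\[
\nu_z\big(n(O)\le2^{-D-4}\varrho_N|O|\big)\le4e^{-c\varrho_N|O|},\qquad c=c(D)>0.
\]
\end{lem}

\begin{proof}
(i) Given all the other particles, a particle has zero energy on at least half of $\Lambda$. Its conditional density is therefore at most $2/|\Lambda|$, and the same holds given any subset of the others. This bounds $\rho^{(j)}$. A Poisson process of intensity $4/|\Lambda|$ in the given set consists of exactly one point, located at $x$, with density at least $4e^{-1/2}/|\Lambda|\ge2/|\Lambda|$. Revealing the particles one by one, we can thus cover each by an independent copy of this process.

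(ii) Let $O'$ be the concentric ball with radius reduced by one, $\lambda=\varrho_N|O'|$ and $P_j=\nu_z(n(O)=j)$. If $j$ other particles lie in $O$, a particle has zero energy on a subset of $O'$ of volume at least $|O'|-j\vb$. By exchangeability,
\[
\frac{P_{j+1}}{P_j}\ge\frac{(N-j)(|O'|-j\vb)}{(j+1)|\Lambda|}\ge2\qquad\text{for }j+1\le\lambda/8 .
\]
Hence $\sum_{j\le\lambda/16}P_j\le4\cdot2^{-\lambda/16}$, and $|O'|\ge2^{-D}|O|$.
\end{proof}

\subsection{A recursion for product observables}

We use a recursion of Kirkwood--Salsburg type~\cite{Ruelle}, in a form close to those of Meeron~\cite{Meeron} and of Michelen and Perkins~\cite{MichelenPerkins}. We need it as a pointwise identity between observables.

For a smooth compactly supported $\alpha$ with values in $[0,1]$, and for $\lambda\in[0,1]$, set
\[
e_\alpha(\omega)=\prod_{x\in\omega}(1-\alpha(x)),\qquad
\alpha^{x,\lambda}=1-e^{-\phi(\cdot-x)}(1-\lambda\alpha).
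\]
For a function $h(x,\omega)$, define
\[
(\mathsf Ah)(\omega)=\sum_{x\in\omega}e^{W(x,\omega\setminus x)}\,h(x,\omega\setminus x).
\]
Differentiating $e_{\lambda\alpha}$ in $\lambda$ gives
\begin{equation}
e_\alpha=1+\mathsf Ah_\alpha,\qquad h_\alpha(x,\omega)=-\alpha(x)\int_0^1e_{\alpha^{x,\lambda}}(\omega)\,\dd\lambda .
\label{eq:KS}
\end{equation}
The function $\alpha^{x,\lambda}$ again takes values in $[0,1]$, and
\[
\int\alpha^{x,\lambda}\le\vb+\lambda\int\alpha,\qquad
\|\nabla\alpha^{x,\lambda}\|_\infty\le\|\nabla\phi\|_\infty+\|\nabla\alpha\|_\infty .
\]
Starting from $\alpha_0$ with $\int\alpha_0=a$, put $\alpha_{j+1}=\alpha_j^{x_j,\lambda_j}$. Then
\begin{equation}
\int\prod_{j=0}^{l-1}\alpha_j(x_j)\,\dd x_j\,\dd\lambda_j\le(e\vb)^l\,e^{a/\vb}.
\label{eq:mass}
\end{equation}
This follows by induction from $a\int_0^1e^{(\vb+\lambda a)/\vb}\dd\lambda\le e\vb\,e^{a/\vb}$.

\begin{lem}
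\label{lem:LLN}
In the setting of Theorem~\ref{thm:limit}, let $\psi$ be bounded with compact support. For each $s$, under $\nu_{Ry(s)}$,
\[
R^{-D}\sum_i\psi(q_i/R)\longrightarrow\varrho\int_{\Omega_s}\psi\qquad\text{in }L^2 .
\]
The $L^2$ norm of the left side is bounded in terms of $\|\psi\|_\infty$ and the support of $\psi$.
\end{lem}

\begin{proof}
Let $U$ be the total potential of the beads. Let $Z_n$ and $\E_n$ be the partition function and the expectation for $n\le N$ solvent particles. Then $\zeta_n=nZ_{n-1}/Z_n\le2\varrho_N$, and \eqref{eq:KS} gives
\begin{equation}
\E_n[e_\alpha]=1-\zeta_n\int\!\!\int_0^1e^{-U(x)}\alpha(x)\,\E_{n-1}[e_{\alpha^{x,\lambda}}]\,\dd\lambda\,\dd x .
\label{eq:KSmean}
\end{equation}
Take $j\in\{1,2\}$ and $K=\lfloor\sqrt R\rfloor$. Consider points $x_1,\dots,x_j$ at distance more than $2K+2$ from each other and from the beads. There $\rho^{(j)}=\zeta_N\cdots\zeta_{N-j+1}\E_{N-j}[e_\alpha]$, with $\alpha=1-\prod_ie^{-\phi(\cdot-x_i)}$.

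Iterate \eqref{eq:KSmean} $K$ times. By \eqref{eq:mass} the remainder is $O(2^{-K})$. The other terms involve only the $K$-neighborhoods of the $x_i$, so they do not depend on the $x_i$. Thus $\rho^{(j)}$ is constant up to $O(2^{-K})$ outside a vanishing fraction of $\Lambda^j$. Since $\rho^{(j)}$ is bounded and has integral $N!/(N-j)!$, the constant tends to $\varrho^j$.

Inside the beads we use $\rho^{(j)}\le(2\varrho_N)^j\prod_ie^{-U(x_i)}$. Altogether $\rho^{(j)}(R\,\cdot)$ converges boundedly and almost everywhere to $\varrho^j\mathbf 1_{\Omega_s^j}$. This gives the convergence of the first two moments.
\end{proof}

\subsection{The shear stress is a localized divergence}

Fix a smooth radial probability density $\theta$ supported in the unit ball. For a $D\times D$ matrix $S$, the Irving--Kirkwood stress~\cite{IK} near the origin is
\[
\sigma^S(\omega)=\sum_{\{x,x'\}\subset\omega}\mathsf s(x,x'),\qquad
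\mathsf s(x,x')=S(x-x')\cdot\nabla\phi(x-x')\int_0^1\theta\big(x'+\lambda(x-x')\big)\dd\lambda .
\]
A vector field $w$ assigns a velocity $w_i(\omega)$ to each particle of each finite configuration in $\R^D$. Its divergence with respect to the Gibbs weight is
\[
\mathcal Dw=e^{H}\sum_i\dv_i(e^{-H}w_i).
\]
The next statement is the core of the proof. It plays the role of the fluctuation--dissipation decompositions of non-gradient systems~\cite{KipnisLandim}, but it is a pointwise identity with an exponentially small remainder.

\begin{prop}
\label{prop:stress}
If $\varrho_0=\varrho_0(D,\phi)$ is small enough, then for every traceless $S$ there are smooth vector fields $w_l^S$ and smooth functions $\mathcal R_l^S$, $l\ge1$, linear in $S$, such that:

(i) $\sigma^S=\sum_{l=1}^K\mathcal Dw_l^S+\mathcal R_K^S$ for every $K\ge1$.

(ii) $w_l^S$ and $\mathcal R_l^S$ depend only on the particles in $B_l=B(0,5l+2)$, and $w_l^S$ moves only these particles.

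(iii) There is an increasing function $\Xi_l$ of the configuration in $B_l$ with
\[
|\mathcal R_l^S|+\sum_i|w_{l,i}^S|+\sum_{i,j}|\nabla_jw_{l,i}^S|\le|S|\,\Xi_l ,
\]
and $\|\Xi_l\|_{L^8}\le C2^{-l}$ under the Poisson process of intensity $4\varrho_0$.
\end{prop}

\begin{proof}
Assume $|S|\le1$. Constants in this proof depend only on $D$ and $\phi$. We first write $\sigma^S$ as a sum over particles, integrate one particle out, and repeat. A vector field cannot remove a particle, so we then carry it to a reserved location instead.

\emph{Step 1: integrating out particles.} We construct $\sigma_0=\sigma^S,\sigma_1,\dots$ and $h_1,h_2,\dots$ with
\begin{equation}
\sigma_{l-1}=\mathsf Ah_l,\qquad \sigma_l=\int h_l(x,\cdot)\,\dd x .
\label{eq:chain}
\end{equation}
For $l=1,2$, direct substitution shows that we may take
\begin{align*}
h_1(x,\omega)&=\tfrac12e^{-W(x,\omega)}\sum_{x'\in\omega}\mathsf s(x,x'),\\
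h_2(x',\omega)&=\tfrac12\int\mathsf s(x,x')\,e^{-\phi(x-x')-W(x,\omega)-W(x',\omega)}\,\dd x .
\end{align*}
Then $\sigma_2=\int e_\alpha\,\mathfrak m_2(\dd\alpha)$, where $\mathfrak m_2$ is a finite signed measure on the functions $\alpha=1-e^{-\phi(\cdot-x)-\phi(\cdot-x')}$ with $|x|,|x'|\le2$.

Given $\sigma_l=\int e_\alpha\,\mathfrak m_l(\dd\alpha)$, set $h_{l+1}=\int h_\alpha\,\mathfrak m_l(\dd\alpha)$. Its integral $\sigma_{l+1}$ has the same form, where $\mathfrak m_{l+1}$ is the image of $-\alpha(x)\,\dd x\,\dd\lambda\,\mathfrak m_l(\dd\alpha)$ under $(\alpha,x,\lambda)\mapsto\alpha^{x,\lambda}$. By \eqref{eq:KS},
\[
\sigma_l=\sigma_l(\emptyset)+\mathsf Ah_{l+1}.
\]
Since $\phi$ and $\theta$ are radial, the construction commutes with orthogonal maps $O$. The number $\sigma_l(\emptyset)$ is therefore a linear function of $S$ that is invariant under $S\mapsto OSO^\top$. It is thus a multiple of the trace of $S$, and vanishes. This proves \eqref{eq:chain}.

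Each step enlarges supports by at most one. Hence $h_l$ vanishes for $|x|>l+1$ and depends only on the particles in $B(0,l+2)$. By \eqref{eq:mass}, $\mathfrak m_l$ has total variation at most $C^l$, and it is carried by functions with $\|\nabla\alpha\|_\infty\le Cl$. Consequently $h_l$, and its gradient with respect to $x$ or to any one particle, are bounded by $C^l(1+n)^2$, where $n=n(B_l)$.

\emph{Step 2: moving one particle.} Let $\pi_l=\theta(\cdot-5le_1)$, which is supported in $P_l=B(5le_1,1)$. Define $j_l(\cdot,\omega)$ by requiring, for all test fields $\varphi$,
\[
\int j_l\cdot\varphi=\int\!\!\int\!\!\int_0^1h_l(x,\omega)\,\pi_l(x')\,(x'-x)\cdot\varphi\big(x+\lambda(x'-x)\big)\,\dd\lambda\,\dd x\,\dd x' .
\]
Taking $\varphi$ to be a gradient shows that $\dv_xj_l=h_l-\pi_l\sigma_l$. The support of $j_l$ lies in $B(0,5l+1)$. Use $x+\lambda(x'-x)$ as a new variable in place of $x$ when $\lambda\le1/2$, and in place of $x'$ otherwise. The Jacobian factors are at most $2^D$. So $j_l$ is smooth and satisfies the same bounds as $h_l$, with a larger $C$.

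Let $\hat w_l$ give the particle at $x$ the velocity $e^{W(x,\omega\setminus x)}j_l(x,\omega\setminus x)$. Write $\Pi_lG=\mathsf A(\pi_l\otimes G)$. Since $H(\omega)=H(\omega\setminus x)+W(x,\omega\setminus x)$,
\begin{equation}
\mathcal D\hat w_l=\mathsf A(\dv_xj_l)=\sigma_{l-1}-\Pi_l\sigma_l .
\label{eq:onestep}
\end{equation}

\emph{Step 3: iteration.} We have
\[
(e^{-H}\Pi_lG)(\omega)=\sum_{x\in\omega}\pi_l(x)\,(e^{-H}G)(\omega\setminus x).
\]
Extend $\Pi_l$ to vector fields by this formula, giving the particle $x$ zero velocity in the term indexed by $x$. Then $\mathcal D\Pi_l=\Pi_l\mathcal D$. Define
\[
w_l^S=\Pi_1\cdots\Pi_{l-1}\hat w_l,\qquad \mathcal R_l^S=\Pi_1\cdots\Pi_l\sigma_l .
\]
Now \eqref{eq:onestep} telescopes to give (i), and (ii) holds by construction.

\emph{Step 4: moments.} The operator $\Pi_1\cdots\Pi_{l-1}$ selects one particle in each of $P_1,\dots,P_{l-1}$. The particle in $P_i$ has weight at most $Ce^{\|\phi\|_\infty n(P_i^+)}$, where $O^+$ denotes the unit neighborhood of $O$. Differentiating a weight multiplies this bound by at most $C(1+n)$. The pointwise bound in (iii) therefore holds with
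\[
\Xi_l=C^l(1+n)^5\ \sum_{Q}e^{\|\phi\|_\infty n(Q^+\cap B_l)}\ \prod_{i<l}n(P_i)\,e^{\|\phi\|_\infty n(P_i^+)} .
\]
The sum runs over the unit lattice cubes that meet $B_l$, and bounds the remaining factor $e^W$ in $\hat w_l$ or $\Pi_l\sigma_l$.

Under the Poisson process, $(1+n)^5$ and this sum have $L^{24}$ norms bounded by a polynomial in $l$. The sets $P_i^+$ are disjoint, so the factors of the product are independent. Each vanishes unless $P_i$ is occupied, so its $24$th moment is at most $C\varrho_0$. By H\"older's inequality, $\|\Xi_l\|_{L^8}\le C(C\varrho_0^{1/24})^{l-1}$. We fix $\varrho_0$ so that $C\varrho_0^{1/24}\le1/2$.
\end{proof}

\subsection{The inverse of the friction matrix}

The matrix $\Gamma$ acts in the same way on each Cartesian component, so we may view it as an $N\times N$ matrix. For a unit lattice cube $Q$, let $G_Q=\max_{q_i\in Q}(\Gamma^{-1})_{ii}$, with $G_Q=0$ if $Q$ is empty. We always have $G_Q\le1/\gamma$.

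\begin{lem}
\label{lem:green}
Let $\eta=1$, $\delta\in(0,1]$ and $\varrho_N\ge\varrho_-$. If $R$ is large and $Q$ is at distance at least $\delta R$ from the beads, then
\[
\|G_Q\|_{L^2(\nu_z)}\le C\big(g_R+\gamma^{-1}R^{-D}\big),\qquad C=C(D,\delta,\varrho_-).
\]
\end{lem}

\begin{proof}
Let $x_0$ be a corner of $Q$, and let $\mathcal B$ be the largest lattice box centered at $x_0$ inside $B(x_0,\delta R/4)$. For $x\in\mathcal B$, let $\iota(x)$ be the nearest particle and $d_x$ its distance from $x$. Given $a\in\R^N$, put $A(x)=a_{\iota(x)}$.

For a lattice edge $(x,x')$, the particles $\iota(x)$ and $\iota(x')$ are at distance at most $2d_x+2$. Moreover, for each $i$, $\sum_{x:\iota(x)=i}e^{-d_x}\le\sum_xe^{-|x-q_i|}\le C$. Therefore
\[
\sum_{(x,x')}e^{-3d_x}\big(A(x)-A(x')\big)^2\le C\,a\cdot\Theta a,\qquad
\sum_xe^{-d_x}A(x)^2\le C|a|^2 .
\]
If $q_i\in Q$, then $d_{x_0}\le\sqrt D$, so $(a_i-A(x_0))^2\le C\,a\cdot\Theta a$.

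Join $x_0$ to each point of $\mathcal B$ by a simple lattice path within bounded distance of the straight segment. Averaging over these paths gives
\[
A(x_0)=\frac1{|\mathcal B|}\sum_xA(x)+\sum_{(x,x')}J_{xx'}\big(A(x)-A(x')\big),
\]
with deterministic coefficients $|J_{xx'}|\le C(1+|x-x_0|)^{1-D}$. In particular $\sum J_{xx'}^2\le Cg_R$. Since $(\Gamma^{-1})_{ii}=\sup_aa_i^2/(a\cdot\Gamma a)$, the Cauchy--Schwarz inequality yields
\[
G_Q\le C\Big(1+\sum_{(x,x')}J_{xx'}^2e^{3d_x}+\frac1{\gamma|\mathcal B|^2}\sum_xe^{d_x}\Big).
\]
By Lemma~\ref{lem:apriori}(ii), $\nu_z(d_x>t)\le4e^{-ct^D}$ for $2\le t\le\delta R/2$. On the event that $d_x\le\delta R/2$ for all $x\in\mathcal B$, the variables $e^{3d_x}$ thus have bounded $L^2$ norms, because $D\ge2$. The complementary event has probability at most $Ce^{-cR^D}$, and there we use $G_Q\le1/\gamma$.
\end{proof}

\section{Proofs of the main results}
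\label{app:proofs}

\subsection{Construction of the escort}

Call $X_s(x)$ an \emph{admissible flow} if it is smooth and compactly supported on $[0,1]\times\R^D$, is divergence free, vanishes at $s=0,1$, and equals $y_a'(s)$ on $B(y_a(s),1+3\delta)$ for some $\delta\in(0,1]$.

Such flows exist. For $b\in\R^D$ and a cutoff function $\chi$, the field with components $(D-1)^{-1}\sum_j\partial_j[\chi(x)(b_ix_j-b_jx_i)]$ is divergence free and equals $b$ on any open set where $\chi=1$. Summing translates of these fields, with $b=y_a'(s)$, gives an admissible flow $X^0$.

Fix an admissible flow $X$; constants may now depend on it. Let $K=\lfloor\delta R/10\rfloor$ and define
\[
u_s=\theta*\big(RX_s(\cdot/R)\big),\qquad S_s(x)=(\nabla X_s)(x/R),\qquad
w_s(q)=\sum_{l\le K}\int w_l^{S_s(x)}(q-x)\,\dd x .
\]
Here $q-x$ is the translated configuration, and $S_s(x)$ is traceless. We also write $u_s$ for the vector $(u_s(q_i))_i$. These fields are well defined on the torus for $L\ge CR$. The escort is
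\[
v_t=T^{-1}\bar v_{t/T},\qquad \bar v_s=u_s+w_s .
\]

\begin{lem}
\label{lem:escort}
Let $R\ge C$, $L\ge CR$, $\varrho_-\le\varrho_N\le\varrho_0$ and $\gamma\ge\gamma_*$. Put $\epsilon_1=\gamma_*/\gamma+R^{-2}+(\gamma T)^{-2}$. Then $\varepsilon\le Ce^{-cR}$, $\E|u_s|^2\le CR^{D+2}$, and
\begin{equation}
\int_0^T\mu_t\Big(\Big|\,|\kappa_t|^2_{\Gamma^{-1}}-\frac{\gamma}{T^2}|u_{t/T}|^2\Big|\Big)\dd t\le C\,\frac{\gamma R^{D+2}}{T}\big(\sqrt{\epsilon_1}+\epsilon_1\big).
\label{eq:escort}
\end{equation}
The same bounds hold for the reversed schedule and the field $-v_{T-t}$.
\end{lem}

\begin{proof}
Expectations and norms refer to $\nu_{Ry(s)}$. The matrices $S_s$ and $\partial_sS_s$ are bounded, are supported in a set of volume $O(R^D)$, and vanish within distance $3\delta R$ of the beads. So $w_s$ moves no particle within distance $2\delta R$ of a bead.

\emph{The residual.} We have $\dv u_s=0$, and $u_s=Ry_a'(s)$ on bead $a$. The terms containing $U_a$ therefore cancel in $\partial_sV+u_s\cdot\nabla V$. Up to a function of $s$ alone, what remains is
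\[
\sum_{i<j}\big(u_s(q_i)-u_s(q_j)\big)\cdot\nabla\phi(q_i-q_j)=\int\sigma^{S_s(x)}(q-x)\,\dd x,
\]
where we used $\nabla u_s=\theta*S_s$. By Proposition~\ref{prop:stress}(i), $Tr_t$ equals $-\int\mathcal R_K^{S_s(x)}(q-x)\,\dd x$ up to a constant, and this constant is determined by $\nu_t(r_t)=0$. Proposition~\ref{prop:stress}(iii) and Lemma~\ref{lem:apriori}(i) give $\varepsilon\le CR^D2^{-K}$.

\emph{Local bounds.} For unit lattice cubes $Q,Q'$, put
\[
a_Q=\sum_{q_i\in Q}|w_{s,i}|,\qquad
b_Q=\sum_{q_i\in Q}\big(|\bar v_{s,i}|+|\partial_s\bar v_{s,i}|\big),\qquad
d_{QQ'}=\sum_{q_i\in Q,\,q_j\in Q'}|\nabla_j\bar v_{s,i}| .
\]
The term $(l,x)$ of $w_s$ contributes only if the cubes involved meet $x+B_l$. For a given $Q$, such $x$ fill a volume $O(l^D)$. Minkowski's inequality and Proposition~\ref{prop:stress}(iii) thus give
\[
\|a_Q\|_{L^8}\le C,\qquad\|b_Q\|_{L^8}\le CR,\qquad\|d_{QQ'}\|_{L^8}\le Ce^{-c\dist(Q,Q')}.
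\]
Only $O(R^D)$ cubes contribute. Moreover $d_{QQ'}=0$ unless both cubes are at distance at least $\delta R$ from the beads.

\emph{The terms of \eqref{eq:force}.} The function $u_s$ is bounded by $CR$, is $C$-Lipschitz, and is supported in a set of volume $O(R^D)$. The bounds on $\rho^{(1)}$ and $\rho^{(2)}$ give
\[
\E|u_s|^2\le CR^{D+2},\qquad\E|u_s|^2_\Theta\le CR^D .
\]
They also show that $k_Q=\sup_{x\in Q}\sum_jk(x-q_j)$ is bounded in $L^2$. Since $|w_s|_\Theta^2\le2\sum_Qa_Q^2k_Q$,
\[
\E|w_s|^2_\Gamma\le C(\gamma+\eta)R^D .
\]
Next, $|\partial_s\bar v_s+(\nabla\bar v_s)\bar v_s|^2\le\sum_Q(b_Q+\sum_{Q'}d_{QQ'}b_{Q'})^2$ and $\Gamma\ge\gamma\,\mathrm{Id}$, so
\[
\E|\partial_s\bar v_s+(\nabla\bar v_s)\bar v_s|^2_{\Gamma^{-1}}\le CR^{D+2}/\gamma .
\]
Finally, average over the Gaussian $\bar p$ and apply $|\xi|_{\Gamma^{-1}}\le\sum_i(\Gamma^{-1})_{ii}^{1/2}|\xi_i|$ to each column $\xi$ of $\nabla\bar v_s$. This gives
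\[
\E|(\nabla\bar v_s)\bar p|^2_{\Gamma^{-1}}\le C\sum_{Q'}\E\Big(\sum_QG_Q^{1/2}d_{QQ'}\Big)^2\le C\vartheta R^D .
\]
Here $\vartheta=1/\gamma$ if $\eta=0$, and $\vartheta=g_R$ if $\eta=1$, by Lemma~\ref{lem:green} and $\gamma\ge R^{-2}$. In both cases $\eta+\vartheta\le2\gamma_*R^2$.

Restoring the powers of $T$, we obtain
\[
\int_0^T\mu_t\big(|\kappa_t-T^{-1}\Gamma u_{t/T}|^2_{\Gamma^{-1}}\big)\dd t\le C\,\frac{\gamma R^{D+2}}{T}\,\epsilon_1 .
\]
Since $|\Gamma u_s|^2_{\Gamma^{-1}}=\gamma|u_s|^2+\eta|u_s|_\Theta^2$, the Cauchy--Schwarz inequality gives \eqref{eq:escort}. Time reversal only changes the signs of some of these terms. In the overdamped case, only the terms $u_s$ and $w_s$ occur.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}

(i) We may assume $T\ge\gamma R^{D+2}$. Then $\gamma T\ge(\gamma R^2)^2\ge1$, so $\epsilon_1\le3$. Lemma~\ref{lem:escort} with $X=X^0$ gives $\mathcal A\le C\gamma R^{D+2}/T$ in both directions of time. By \eqref{eq:overlap},
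\[
1-\acc\le\TV(\PP,\QQ)+\TV(\QQ,\QQ^\bk)+\TV(\QQ^\bk,\PP^\bk),
\]
and Lemma~\ref{lem:compare} concludes.

(ii) Let $O$ and $O'$ be the balls of radii $R/4$ and $R/2$ centered at $Ry_1(1)$. Put $n_0=2^{-D-4}\varrho_N|O|$ and
\[
E_0=\{n(O)>n_0\},\qquad E_1=\{n(O')\le n_0/2\}.
\]
Initially $O$ meets no bead, so $\nu_0(E_0^c)\le4e^{-cR^D}$ by Lemma~\ref{lem:apriori}(ii). Under $\nu_T$, the conditional density of each particle in $O'$ is at most $2e^{-2D-8}/|\Lambda|$. Hence $n(O')$ is dominated by a binomial variable of mean at most $n_0/8$, and $\nu_T(E_1^c)\le e^{-n_0/4}$.

To pass from $E_0$ to $E_1$, at least $n_0/2$ particles must each move by $R/4$. The squared distance between these sets in $\Lambda^N$ is therefore at least $cR^{D+2}$. Smoothing $\dist(\cdot,E_0)$ gives a function $f$ with $|\nabla f|\le1$ that increases by at least $d$ from $E_0$ to $E_1$, where $d^2\ge cR^{D+2}$.

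Apply Lemma~\ref{lem:LZ} to $f$. The quadratic variations are at most $2T/\gamma$. In \eqref{eq:overlap}, choose $E=\{q_0\notin E_0\}\cup\{I\ge d,\,Y\ge0\}$. Then
\[
\acc\le\nu_0(E_0^c)+\nu_T(E_1^c)+\PP(Y+I\ge d)+\PP^\bk(Y-I\le-d).
\]
By the exponential martingale inequality, each of the last two terms is at most $\exp(-\gamma d^2/(4T))$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Let $\Phi$ be the standard normal distribution function. The claimed limit equals $2\Phi(-\sqrt{\varrho\mathcal K/(2\tau)})$. We use the following consequence of the Dambis--Dubins--Schwarz theorem~\cite{RevuzYor}. If the total quadratic variations of continuous martingales starting at $0$ converge in probability to a constant, then their terminal values converge in law to the centered Gaussian with that variance.

\emph{Step 1: two variational formulas.} Let $\psi$ range over smooth compactly supported functions on $[0,1]\times\R^D$ with $\psi_0=\psi_1=0$, and set
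\[
i_\psi=\int_0^1\!\!\int_{\Omega_s}X^0_s\cdot\nabla\psi_s,\qquad
e_\psi=\int_0^1\!\!\int_{\Omega_s}|\nabla\psi_s|^2 .
\]
Then
\begin{equation}
\mathcal K(y)=\inf_{X\text{ admissible}}\int_0^1\!\!\int_{\Omega_s}|X_s|^2=\sup_\psi\,(2i_\psi-e_\psi).
\label{eq:kelvin}
\end{equation}
For fixed $s$ this is Kelvin's minimum energy theorem. Indeed, in a smooth exterior domain, $L^2(\Omega_s;\R^D)$ is the orthogonal sum of the closure of the divergence-free fields in $C_c^\infty(\Omega_s)$ and the closure of $\nabla C_c^\infty(\R^D)$~\cite{Galdi}. The projection of $X_s^0$ on the second space is $\nabla\Psi_s$.

To obtain smooth dependence on $s$, choose at each $s_0$ a nearly optimal divergence-free correction to $X^0_{s_0}$ and a nearly optimal test function, both zero if $s_0\in\{0,1\}$. They remain allowed for $s$ near $s_0$. They also remain nearly optimal, because the upper and lower bounds they give are continuous in $s$. A partition of unity in $s$ and convexity then prove \eqref{eq:kelvin}.

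\emph{Step 2: the likelihood ratios.} Fix an admissible $X$ and its escort. Our assumptions imply $\gamma T\to\infty$, so $\varepsilon\to0$ and $\epsilon_1\to0$. Note that $u_s(x)/R=X_s(x/R)+O(1/R)$. Combining \eqref{eq:markov}, \eqref{eq:escort} and Lemma~\ref{lem:LLN}, we find
\[
\langle M\rangle_T\longrightarrow\chi^2:=\frac{\varrho}{2\tau}\int_0^1\!\!\int_{\Omega_s}|X_s|^2\qquad\text{in $\QQ$-probability}.
\]
By \eqref{eq:girsanov}, $\ell=\dd\PP/\dd\QQ$ converges in law under $\QQ$ to $\ell_\infty=e^{\chi\mathcal G-\chi^2/2}$, where $\mathcal G$ is a standard Gaussian. The same holds for $\ell^\bk=\dd\PP^\bk/\dd\QQ^\bk$ under $\QQ^\bk$.

Since $\ell_\infty$ has mean one, both sequences are uniformly integrable. This is Le Cam's contiguity argument. As $\TV(\QQ,\QQ^\bk)\to0$, it follows that
\begin{equation}
\QQ(E)\to0\quad\Longrightarrow\quad\PP(E)\to0\ \text{ and }\ \PP^\bk(E)\to0 .
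\label{eq:contiguity}
\end{equation}

\emph{Step 3: lower bound.} Let $\lambda=e^{-\chi^2/2}$. For every event $E$, $\PP(E)\ge\lambda\QQ(E)-\E_\QQ(\lambda-\ell)^+$, and similarly for $\PP^\bk(E^c)$. By \eqref{eq:overlap},
\[
\acc\ge\lambda(1-\varepsilon)-\E_\QQ(\lambda-\ell)^+-\E_{\QQ^\bk}(\lambda-\ell^\bk)^+ .
\]
Each expectation tends to $\E(\lambda-\ell_\infty)^+=\lambda/2-\Phi(-\chi)$. Hence $\liminf\acc\ge2\Phi(-\chi)$. Taking the infimum over $X$ in \eqref{eq:kelvin} gives the lower bound, and settles the case $\mathcal K=0$.

\emph{Step 4: upper bound.} Let $\mathcal K>0$ and choose $\psi$ with $2i_\psi-e_\psi>0$, so that $i_\psi,e_\psi>0$. Apply Lemma~\ref{lem:LZ} to $f_t(q)=\sum_i\psi_{t/T}(q_i/R)$. The flow of $X^0$ preserves volume and carries $\Omega_0$ to $\Omega_s$, so
\[
\int_0^1\!\!\int_{\Omega_s}\big(\partial_s\psi_s+X^0_s\cdot\nabla\psi_s\big)=0 .
\]
Lemma~\ref{lem:LLN} and \eqref{eq:markov} then give $R^{-D}I\to\varrho\,i_\psi$ in $\QQ$-probability.

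For the quadratic variation, we use
\[
0\le\gamma^{-1}|\nabla f_t|^2-|\nabla f_t|^2_{\Gamma^{-1}}\le\eta\gamma^{-2}|\nabla f_t|^2_\Theta,\qquad
\nu_t\big(|\nabla f_t|_\Theta^2\big)\le CR^{D-4}.
\]
Since $\eta/(\gamma R^2)\to0$, the same two results give
\[
2R^{-2D}\int_0^T|\nabla f_t|^2_{\Gamma^{-1}}\dd t\longrightarrow2\tau\varrho\,e_\psi\qquad\text{in $\QQ$-probability}.
\]
By \eqref{eq:contiguity}, both limits also hold under $\PP$ and $\PP^\bk$. So $R^{-D}Y$ is asymptotically Gaussian with variance $2\tau\varrho e_\psi$, and with mean $-\varrho i_\psi$ under $\PP$ and $+\varrho i_\psi$ under $\PP^\bk$. Choosing $E=\{Y\ge0\}$ in \eqref{eq:overlap} gives
\[
\limsup\acc\le2\Phi\Bigg(-\sqrt{\frac{\varrho\,i_\psi^2}{2\tau e_\psi}}\Bigg).
\]
Since $i_\psi^2/e_\psi\ge2i_\psi-e_\psi$, the supremum in \eqref{eq:kelvin} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

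Fix a step $j$. Put $h=U_1(\cdot-z_1^{j+1})-U_1(\cdot-z_1^j)$, $f(q)=\sum_ih(q_i)$ and $\delta_j=\min(1,|z_1^{j+1}-z_1^j|)$. Let $V_\lambda=(1-\lambda)V(z^j,\cdot)+\lambda V(z^{j+1},\cdot)$ and $\Upsilon_j(\lambda)=\log\int e^{-V_\lambda}$. Using $1\wedge x\le\sqrt x$ and independence,
\[
\E\big[1\wedge e^{-(\mathcal W-\Delta F)}\big]\le\prod_je^{\Upsilon_j(1/2)-[\Upsilon_j(0)+\Upsilon_j(1)]/2}\le\exp\Big(-\frac18\sum_j\min_{[0,1]}\Upsilon_j''\Big).
\]
Here $\Upsilon_j''(\lambda)$ is the variance of $f$ under the Gibbs measure of $V_\lambda$. Write $\mathcal Lf=\Delta f-\nabla V_\lambda\cdot\nabla f$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\big(\E|\nabla f|^2\big)^2\le\mathrm{Var}(f)\,\E(\mathcal Lf)^2,\qquad
\E(\mathcal Lf)^2=\E\big[\|\nabla^2f\|_{\rm HS}^2+\nabla f\cdot\nabla^2V_\lambda\nabla f\big].
\]
The functions $\nabla h$ and $\nabla^2h$ are $O(\delta_j)$ and are supported in a set of volume $O(R^{D-1})$. Lemma~\ref{lem:apriori}(i) holds for $V_\lambda$ with the same proof, so $\E(\mathcal Lf)^2\le C\delta_j^2R^{D-1}$.

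The one-point density is at least $\varrho_Ne^{-m\|U_*\|_\infty}(1-2\varrho_N\vb)\ge c$, because a given unit ball is free of the other particles with probability at least $1-2\varrho_N\vb$. Thus $\E|\nabla f|^2\ge c\int|\nabla h|^2$.

We claim that $\int|\nabla h|^2\ge c\delta_j^2R^{D-1}$. This is clear if the two positions of the bead are disjoint. Otherwise, consider the lines parallel to the displacement that pass within $R/2$ of the two centers. On each of them $U_1$ falls from its maximum to $0$ over a bounded length, so $\sup|h|\ge c\delta_j$. The derivative of $h$ along the line is supported in a set of bounded length, so its square has integral at least $c\delta_j^2$. This proves the claim.

Hence $\Upsilon_j''\ge c\delta_j^2R^{D-1}$. Since the bead moves by at least $R$ in total, $\sum_j\delta_j^2\ge\min(1,R^2/K_T)$. \qed

\end{document}
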